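# Minimax Regret of Delayed Choices, up to Logarithms, for Finitely Many Types and Any Known Feedback Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller learns what a customer chose only gradually. Rejections may be seen at once, some products take longer to buy than others, and some decisions are never reported. We determine the cost of such feedback when customers belong to finitely many types and arrive in an arbitrary order fixed in advance. The feedback process is known to the seller and is otherwise arbitrary: delays may depend on the assortment, the type and the choice. Up to a factor $O(\log^4T)$, the minimax regret over $T$ rounds is the smallest $B$ with the following property. For every lag $h$, the relevant revenue differences can be estimated from one customer observed for fewer than $h$ rounds, with bias $B/\sqrt{hT}$, second moment $B^2/h$ and range $B$, when costly assortments are sampled at rate $B/T$. The constants depend on the revenue table but not on the feedback process. We derive an explicit formula for multi-level choices with choice-dependent delays, censoring and untracked no-purchases.

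## 1 Introduction

Online retailers choose assortments while earlier customers are still deciding. Bekci [2024] introduced a model of this situation under multinomial logit (MNL) choice. In that model a rejection is seen immediately, and every other decision is reported after an independent delay or is censored. That paper closes with three questions. How should the delay distribution enter the regret? What happens when a no-purchase cannot be told apart from a pending purchase? What happens when a choice is revealed in several delayed stages?

In all three questions, a pending customer is partly observed. The seller may know that the customer started browsing, or that no quick purchase occurred. The value of this knowledge depends on the assortment, and the most informative assortment may earn little. Bounds stated through a mean or total delay cannot express these effects.

We treat the three questions together, for an arbitrary feedback process. We assume finitely many customer types, an arrival order fixed in advance, and a known law of the feedback given the assortment and the type.

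**Contributions.** We define a quantity $\rho$ through estimation problems that involve a single customer. We prove that the minimax regret lies between $c\rho$ and $C\rho\log^4T$, where $c$ and $C$ depend only on the revenue table (Theorems 5.1 and 5.2). The result is uniform over feedback processes. It therefore covers delays, censoring rates and signal qualities that vary with $T$.

For multi-level choices whose delays depend on the decisions taken but not otherwise on the type, we evaluate $\rho$ explicitly (Theorem 6.1). Under the reporting protocol of Bekci [2024], every nontrivial instance falls into one of three classes. With a fixed delay $D\le T$, their regrets are $\sqrt T$, $\sqrt T+(DT)^{1/3}$ and $\sqrt{DT}$, up to logarithms. We also show that an immediate proxy with bias $\epsilon$, corrected after $D$ rounds, gives regret $\tilde O(\sqrt T+\epsilon\sqrt{DT})$, and that this is tight in the worst case. We do not determine the dependence on the number of products.

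**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and Section 5 the regret bounds. Section 6 treats multi-level choices, Section 7 gives examples, and Section 8 concludes. Complete proofs are in the appendices.

## 2 Related Work

Agrawal et al. [2019] obtained $\tilde O(\sqrt{NT})$ regret for stationary MNL customers and $N$ products, and Bekci [2024] extended their approach to delays. Our results complement these. We allow nonstationary customers and general feedback, but we assume a known feedback law and treat $N$ as fixed. We also count all revenue, whereas Bekci [2024] evaluates revenue at attractions scaled by the reporting probability. With adversarial customers, a large dependence on the catalogue is unavoidable in general [Chen et al., 2021].

For adversarial rewards, a fixed delay $D$ costs $\sqrt{DT}$ [Weinberger and Ordentlich, 2002; Cesa-Bianchi et al., 2016]. Joulani et al. [2013] gave reductions for delayed partial monitoring. Zimmert and Seldin [2020] handled arbitrary delay sequences, and van der Hoeven and Cesa-Bianchi [2022] handled arm-dependent delays. For stochastic rewards, Vernade et al. [2017], Gael et al. [2020] and Lancewicki et al. [2021] studied censored, arm-dependent and reward-dependent delays.

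The closest models have an immediate observation followed by a delayed reward [Vernade et al., 2020; Esposito et al., 2023; Baghi, 2026], or a hint about pending rewards [Flaspohler et al., 2021]. Esposito et al. show that intermediate observations do not help in the worst case if their relation to the reward is adversarial, and can help if it is stochastic. We give the rate for each individual feedback process.

Without delays, our model is finite partial monitoring, whose possible rates are $0$, $\sqrt T$, $T^{2/3}$ and $T$ [Bartók et al., 2014; Lattimore and Szepesvári, 2019]. We use the neighbourhood geometry of that theory. Its constants depend on the signals, so it does not describe signals that weaken or slow down as $T$ grows.

Several of our tools have precedents:

- The algorithm is a perturbed leader [Kalai and Vempala, 2005; Abernethy et al., 2014] with a separate scale for each action [Foster et al., 2017].
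- Paying for restarts with negative regret appears in Bubeck et al. [2017] and Agarwal et al. [2017]. Profiting from recent trends appears in Kapralov and Panigrahy [2011].
- Our sampling step is related to Bernoulli factories [Dughmi et al., 2017] and to signed kernels between statistical models [Lou et al., 2024].
- The lower bound starts from the duality between linear estimation and testing [Donoho and Liu, 1991; Polyanskiy and Wu, 2019].

## 3 Problem Setup

A seller faces $T\ge2$ customers and has a finite family $\mathcal S$ of assortments, such as all sets of at most $K$ out of $N$ products. Customers have types in a finite set $\mathcal X$. Offering $S$ to type $x$ earns expected revenue $r_S(x)\in[0,1]$. We call $(r_S)_{S\in\mathcal S}$ the *revenue table*.

A type may be a vector of MNL attractions. It may also be a ranking of the options. In that case our upper bound covers every random utility model, with unknown and time-varying parameters.

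Each customer generates *records* $O^0,\dots,O^{T-1}$, where $O^u$ is everything known about that customer at age $u$. The record $O^0$ is empty, and $O^{u-1}$ is a function of $O^u$. Records take finitely many values, with no bound on their number. The *feedback process* is the family of laws $P_{S,x}$ of this sequence. The seller knows $T$, the revenue table and the feedback process.

The types $x_1,\dots,x_T$ are fixed in advance and unknown. Round $t$ proceeds as follows:

1. The seller sees $O_s^{t-s}$ for each $s<t$.
2. The seller offers $S_t$, possibly at random, and earns $r_{S_t}(x_t)$, which is not observed directly.
3. The records of customer $t$ are drawn from $P_{S_t,x_t}$, independently of the past.

The minimax regret is
$$\mathrm{Reg}^*(T)=\inf_{\text{policies}}\ \max_{x_1,\dots,x_T}\Big(\max_{S}\sum_t r_S(x_t)-\mathbb E\sum_t r_{S_t}(x_t)\Big).$$

Let $\mathcal P=\mathrm{conv}\{r_S\}-\mathbb R_+^{\mathcal X}$. Choose one assortment for each vertex of $\mathcal P$, and call these the *leaders* $1,\dots,k$. Some leader is always best in hindsight. If $k=1$ the regret is zero, so we assume $k\ge2$.

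An *edge* $e$ means a bounded edge of $\mathcal P$. Let $\Delta_e$ be the difference of its endpoints, and let $\mathcal S_e=\{S:r_S\in e\}$. Neither endpoint dominates the other, so $\Delta_e$ is not a constant vector.

When the two endpoints compete, assortments outside $\mathcal S_e$ lose a constant per round. A regret budget $B$ then permits them at rate about $B/T$. Accordingly, we define
$$\pi_{e,B}(S)=\begin{cases}1&S\in\mathcal S_e,\\ B/T&S\notin\mathcal S_e,\end{cases}\qquad M_x[\varphi]=\sum_S\pi_{e,B}(S)\,\mathbb E_{S,x}\,\varphi(S,O^{h-1}).$$

**Definition 3.1** *A budget $B\in(0,T]$ is sufficient if, for every edge $e$ and every $h\in\{1,\dots,T\}$, there are a number $\varphi_0$ and a function $\varphi(S,O^{h-1})$ such that, for all $x$,*
$$\big|\varphi_0+M_x[\varphi]-\Delta_e(x)\big|\le\frac{B}{\sqrt{hT}},\qquad M_x[\varphi^2]\le\frac{B^2}{h},\qquad|\varphi|\le B.\tag{1}$$
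*We write $\rho$ for the infimum of the sufficient budgets.*

If $B\ge\sqrt{hT}$, then $\varphi_0=0$ and $\varphi=0$ satisfy (1). In particular, $T$ is sufficient. Sufficiency is preserved when $B$ increases, since $\varphi$ can be scaled down outside $\mathcal S_e$. The case $h=1$ gives $\rho\ge c\sqrt T$.

Throughout, $c$ and $C$ are positive constants that depend only on the revenue table, unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\mathbf e_b$ for a coordinate vector.

## 4 Deconvolved Perturbed Leader (DPL) Algorithm

Fix a sufficient budget $B\ge\sqrt T$. The algorithm has to collect estimates, tolerate their bias, and cancel their noise.

**Probes.** Any two leaders can be compared at almost no cost beyond that of offering them.

**Lemma 4.1** *For each pair of leaders $(b,b')$ there are a distribution $\mu_{bb'}$ on $\mathcal S$ and functions $\chi_u(S,O^u)$, $1\le u<T$, such that for $S\sim\mu_{bb'}$ and every type $x$,*
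$$\mathbb E\,r_S(x)\ge\frac{r_b(x)+r_{b'}(x)}2-\frac BT,\qquad\big|\mathbb E\chi_u-r_b(x)+r_{b'}(x)\big|\le\frac{CB}{\sqrt{uT}},$$
*and $|\mathbb E\chi_u|\le2k$, $\mathbb E\chi_u^2\le CB^2/u$, $|\chi_u|\le CB$.*

**Bias.** The usual analysis of a perturbed leader pays for estimation errors at first order, which is too much here. Giving recent customers slightly more weight makes the cost quadratic.

Let $J=\lceil\log_2T\rceil$ and $\beta_j=2-j/J$. A *block* of level $j$ is a set $I=\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,2^J\}$. For $j<J$, put $\beta(I)=\beta_{j+1}$. Let $\mathcal I(t)$ be the partition of $\{1,\dots,t-1\}$ into blocks of strictly decreasing length.

**Lemma 4.2** *Let $\Phi$ be convex with $H$-Lipschitz gradient. Take vectors $\xi_1,\dots,\xi_{2^J}$, put $\Xi_I=\sum_{s\in I}\xi_s$, and let $\tilde\Xi_I$ be arbitrary vectors. If $\Theta_t=\sum_{I\in\mathcal I(t)}\beta(I)\tilde\Xi_I$, then*
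$$\sum_t\langle\nabla\Phi(\Theta_t),\xi_t\rangle\ge\Phi\Big(\sum_t\xi_t\Big)-\Phi(0)-H\sum_t|\xi_t|^2-2JH\sum_I|\tilde\Xi_I-\Xi_I|^2 .$$

**Noise.** Even a quadratic cost is too much for the noise. We remove its effect by making the sampling rule affine in each customer's estimate. For $y\in\mathbb R^k$, define the signed measure
$$R_{\beta,y}=\sum_{b=1}^k\sum_{\pm}\frac1{2k}\Big(1\pm\frac{y_b}{4k}\Big)\,\delta_{\pm4k^2\beta\mathbf e_b}.$$
It has mass one and mean $\beta y$, and it is affine in $y$. It is a probability measure when $\|y\|_\infty\le4k$. Our estimates can be much larger than this, but Gaussian smoothing removes almost all of the negative mass.

Given scales $\sigma_1,\dots,\sigma_k\ge\sigma$, let $g_\sigma$ be the density of $(\sigma_bZ_b)_b$, where $Z$ is a standard Gaussian vector. Write $f_+$ and $f_-$ for the positive and negative parts of $f$.

**Lemma 4.3** *Let $\hat y_1,\dots,\hat y_n$ be independent bounded random vectors, and let $\beta^{(1)},\dots,\beta^{(n)}\in[1,2]$. Put*
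$$f=g_\sigma*R_{\beta^{(1)},\hat y_1}*\dots*R_{\beta^{(n)},\hat y_n},\qquad V=\sum_s\Big(\sum_b\frac{4\hat y_{s,b}^2}{\sigma_b^2}+\frac{64k^4}{\sigma^2}\Big).$$
*If $L\ge k$ and $\mathbb EV\le1/(100L)$, then*
$$\mathbb E\int f_-\le Ce^{-L/8}+2^k\,\mathbb P\big(V>1/(100L)\big)^{1/2}.$$

**The algorithm.** For sufficiently large constants $C_0$ and $C_1$, set
$$L=\lceil C_0\log T\rceil,\qquad\sigma=C_1BL^{3/2},\qquad A=\sqrt L,\qquad\Lambda=12AL.$$
DPL runs in epochs. Within an epoch, leader $b$ has a probe rate $p_b$ and a scale $\sigma_b=\sigma/p_b$. We define
$$\Phi(Y)=\mathbb E\max_b\big(Y_b+\sigma_b(Z_b-A)\big),\qquad G_b(Y)=\Phi(Y)-Y_b+A\sigma_b\ge0 .$$
A large $G_b$ means that $b$ has fallen far behind, and DPL then halves its probe rate. A fair coin assigns each probe either to this test or to the sampling rule.

---

**Algorithm 1** Deconvolved Perturbed Leader (DPL)

Initialize $p_b=1/(2k)$ for all $b$. At the start of each epoch, discard all data, renumber the rounds from $1$, and fix $b^\circ\in\arg\max_bp_b$. In round $t$ of the epoch:

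1. For $s<t$ and $1\le u\le t-s$, put $\hat y_{s,u}=\chi_u(S_s,O_s^u)\mathbf e_b/p_b$ if round $s$ probed $b$, using the functions for the pair $(b,b^\circ)$. Otherwise put $\hat y_{s,u}=0$.
2. Compute $\hat Y_t=\sum_{s<t}2(1-c_s)\hat y_{s,t-s}$. If $t>1$ and some $b$ has $\sigma_b\le T$ and $G_b(\hat Y_t)\ge\Lambda\sigma_b$, halve $p_b$ for one such $b$. In that case, start a new epoch with the current round.
3. Let $f_t$ be the convolution of $g_\sigma$ with the measures $R_{\beta(I),\,2c_s\hat y_{s,u}}$, over all $I\in\mathcal I(t)$ and $s\in I$, where $u=\max I+1-s$.
4. Draw $\Theta$ with density proportional to $(f_t)_+$, and let $b_t=\arg\max_b(\Theta_b-A\sigma_b)$.
5. Toss a fair coin $c_t\in\{0,1\}$. Independently, select at most one leader to probe, selecting $b$ with probability $p_b$. If $b$ is selected, offer $S_t\sim\mu_{bb^\circ}$. If none is selected, offer $b_t$.

---

**Computational complexity.** For fixed $B$, condition (1) is a convex feasibility problem. The function $f_t$ is a signed mixture of Gaussians centred at $(CJT)^k$ lattice points at most. Sampling from it requires integration in dimension $k$, and we do not claim efficiency for large catalogues.

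## 5 Regret Analysis

The next two theorems hold for every feedback process in the model of Section 3. Their constants depend only on the revenue table.

**Theorem 5.1** *If $B\in[\sqrt T,T]$ is sufficient, then DPL has expected regret at most $CB\log^4T$ on every sequence of types. Hence $\mathrm{Reg}^*(T)\le C\rho\log^4T$.*

*Sketch of the proof.* The function $f_t$ is affine in each of the independent estimates, so its expectation depends only on their means. By Lemma 4.3, taking its positive part changes little. On average, DPL therefore acts as a perturbed leader with biased but noiseless estimates, and Lemma 4.2 applies. Halving $p_b$ weakens the guarantee against $b$. This happens only after the seller has gained enough over $b$ to cover the loss. The full proof is in Appendix B. $\square$

**Theorem 5.2** *If $B\in(0,T]$ is not sufficient, then $\mathrm{Reg}^*(T)\ge cB$. Hence $\mathrm{Reg}^*(T)\ge c\rho$.*

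*Sketch of the proof.* If (1) is infeasible, convex duality gives a change in the customer mix that moves $\Delta_e$ but is hard to detect within $h$ rounds. We apply this change, with random signs, on a random set of intervals of length $h$. The best leader gains order $B$ from the resulting fluctuation. The seller cannot follow the signs without spending order $B$ on exploration. The full proof is in Appendix C. $\square$

**Remark 5.3** *Each bound in (1) limits an error to order $B$. The noise of $h$ customers has standard deviation at most $B$, and no single customer contributes more than $B$. The biases of $T/h$ intervals, added with random signs, amount to $\sqrt{T/h}\cdot hB/\sqrt{hT}=B$.*

## 6 Multi-Level Choices: An Explicit Formula

Suppose that each assortment $S$ has a finite rooted tree of decisions, such as browsing, choosing a category and choosing a product. A customer follows a random path from the root to a leaf. Let $q_\nu(x)$ be the probability that type $x$ passes through node $\nu$.

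The root is known at age $0$. The other nodes of the path are reported in order, at ages in $\{1,2,\dots,\infty\}$. Given the type, the path and the earlier report ages, the law of the report age of $\nu$ depends only on $\nu$ and those earlier ages. A record lists the reported nodes and their report ages.

Let $F_\nu(u)$ be the probability that $\nu$ is reported by age $u$, given that the path passes through it. An untracked decision has $F_\nu=0$. A censoring threshold makes $F_\nu$ constant beyond that threshold.

Fix an edge $e$ and a lag $h$. For a non-root node $\nu$ in the tree of $S$, put $F=F_\nu(h-1)$ and
$$\mathrm{cost}(\nu)=\begin{cases}\max\{1/F,\ \sqrt{h/F}\}&S\in\mathcal S_e,\\[2pt]\max\{\sqrt{T/F},\ (hT/F)^{1/3}\}&S\notin\mathcal S_e,\end{cases}$$
with $1/0=\infty$. Let $\kappa_e(h)$ be the least $\kappa$ such that
$$\Delta_e\in\mathrm{span}\big(\{\mathbf 1\}\cup\{q_\nu:\mathrm{cost}(\nu)\le\kappa\}\big),$$
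or $\infty$ if there is none. It is found by adding nodes in order of cost.

**Theorem 6.1** *In the tree model,*
$$\rho\asymp\max_e\ \max_{1\le h\le T}\ \min\big\{\sqrt{hT},\ \kappa_e(h)\big\}.$$
*The implied constants depend on the revenue table, the trees and the vectors $q_\nu$, but not on $T$ or the delay laws.*

With immediate reports, the formula returns the partial monitoring rates $\sqrt T$, $T^{2/3}$ and $T$.

The protocol of Bekci [2024] is a tree of depth one. Rejection is reported at age $1$. Purchases and the browsed no-purchase share a reporting function $F$. Revenue is a linear combination of the purchase probabilities. Let $q^0_S$ be the vector of rejection probabilities of $S$, and put
$$\kappa_F(h)=\max\big\{1/F(h-1),\ \sqrt{h/F(h-1)}\big\}.$$

**Corollary 6.2** *Under this protocol, exactly one of the following holds.*

*(i) Every $\Delta_e$ is spanned by $\mathbf 1$ and $\{q_S^0:S\in\mathcal S_e\}$. Then $\rho\asymp\sqrt T$.*

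*(ii) Case (i) fails, but every $\Delta_e$ is spanned by $\mathbf 1$ and $\{q^0_S:S\in\mathcal S\}$. Then $\rho\asymp\sqrt T+\max_h\min\{(hT)^{1/3},\kappa_F(h)\}$.*

*(iii) Both cases fail. Then $\rho\asymp\max_h\min\{\sqrt{hT},\kappa_F(h)\}$.*

*These rates are unchanged if browsed no-purchases are never reported. If rejections are also never reported, every instance has the rate in (iii).*

Both proofs are in Appendix D.

## 7 Examples

**Three delay laws.** For $1\le D\le T$, Corollary 6.2 gives the following orders of $\rho$.

| Class | Fixed delay $D$ | Uniform on $\{1,\dots,D\}$ | Immediate with probability $\psi$, otherwise lost |
|---|---|---|---|
| (i) | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| (ii) | $\sqrt T+(DT)^{1/3}$ | $\sqrt T$ | $\min\{\sqrt{T/\psi},T^{2/3}\}$ |
| (iii) | $\sqrt{DT}$ | $\sqrt T+(DT)^{1/3}$ | $\min\{\sqrt{T/\psi},T\}$ |

For the middle column, use $\kappa_F(h)\asymp D/h+\sqrt{\max\{D,h\}}$ for $h\ge2$. Thus delay laws with comparable means can have polynomially different regrets.

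**All three classes occur.** Suppose that MNL types face equal prices and share the attraction of the browsed no-purchase. Then revenue is affine in the rejection probability, which gives class (i).

For class (ii), take $N=3$, $K=2$ and prices $(1,1,3/5)$. Take two MNL types with attractions $(1,0,1/2)$ and $(1/2,1/2,1)$, rejection attraction $1$, and no browsed no-purchase. The only edge joins $r_{\{1,2\}}=(0.5,0.5)$ and $r_{\{1,3\}}=(0.52,0.44)$, and it contains no other assortment. Both types reject these two assortments with probabilities $1/2$ and $2/5$, respectively. They reject $\{1\}$ with different probabilities, $1/2$ and $2/3$.

For class (iii), take $N=K=2$, prices $(1,1/2)$, and the rankings $1\succ2\succ0$, $2\succ1\succ0$ and $2\succ0\succ1$, where $0$ is rejection. The only edge has $\Delta_e=(0,1/2,-1/2)$, and the first two types reject the same assortments.

**Product-dependent delays.** Tracking no-purchases can matter when products have different delays. Take $N=2$, $K=1$, unit prices and MNL types $(1,1/2)$ and $(1/4,1/2)$, with no browsed no-purchase. Product 1 is reported at age $D$ and product 2 at age $1$. If rejections are reported at age $1$, the probability of buying product 1 follows by subtraction, and $\rho\asymp\sqrt T$. If they are never reported, then $\kappa_e(h)=\infty$ for $h\le D$, and $\rho\asymp\sqrt{DT}$.

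**A biased proxy.** Suppose that $O^1$ contains a score in $[0,1]$ whose mean is within $\epsilon\le1/2$ of $r_S(x)$. Suppose also that $O^D$ contains an unbiased observation of the revenue in $[0,1]$. Using the score for $2\le h\le D$ and the revenue for $h>D$ gives $\rho\le C(\sqrt T+\epsilon\sqrt{DT})$.

This order is attained. Take two assortments with revenues $(1,0,\frac12)$ and $(0,1,\frac12)$. Before age $D$, reveal only a Bernoulli score, with means $(1,0,\frac12+\epsilon)$ and $(0,1,\frac12-\epsilon)$ respectively. The vector $z=(\frac12+\epsilon,\frac12-\epsilon,-1)$ is orthogonal to $\mathbf 1$ and to both mean vectors. Also, $\|z\|_1=2$ and $|\langle z,\Delta_e\rangle|=2\epsilon$. Every estimator at $h=D$ therefore has bias at least $\epsilon$, so $\rho\ge\epsilon\sqrt{DT}$.

## 8 Conclusion

For finitely many customer types in an arbitrary fixed order, and for any known feedback process, estimation from a single customer determines the minimax regret up to $O(\log^4T)$. In this setting, the result answers the questions about delay distributions, untracked no-purchases and multi-level choices.

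Three issues remain open here. The constants may be large in the number of products. DPL needs the feedback law, although different types may have different delay laws. Finally, the lower bound uses a changing customer mix, so stationary customers may allow smaller regret.

## A Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** Let $m=(r_b+r_{b'})/2$, and let $\mathcal P'$ be the smallest face of $\mathcal P$ containing $m$, possibly $\mathcal P$ itself. This face contains $r_b$ and $r_{b'}$, and $m$ lies in its relative interior. The vertices and bounded edges of a pointed polyhedron form a connected graph. Hence a path of fewer than $k$ edges of $\mathcal P'$ joins the two leaders. Along this path, $r_b-r_{b'}=\sum_e\pm\Delta_e$.

Let $\bar r$ be the average of $r_S$ over the assortments with $r_S\in\mathcal P'$. Since $m$ is relatively interior, $m=\theta\bar r+(1-\theta)y$ for some $\theta\in(0,1)$ and $y\in\mathcal P'$. The point $y$ is dominated by a convex combination of the $r_S$. We obtain a distribution $\mu$ with $\sum_S\mu(S)r_S\ge m$ that is positive on $\mathcal S_e$ for each edge of the path. It depends only on the revenue table.

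Put
$$\mu_{bb'}=\Big(1-\frac B{2T}\Big)\mu+\frac B{2T}\,\mathrm{Unif}(\mathcal S).$$
This gives the revenue bound, and $\mu_{bb'}\ge c\,\pi_{e,B}$ for each edge of the path.

Take $(\varphi_0^e,\varphi^e)$ from (1) with $h=u+1$, choosing both to be zero if $B\ge\sqrt{hT}$. Then $|\varphi_0^e+M_x[\varphi^e]|\le2$. By Cauchy–Schwarz and $B\ge\sqrt T$, it follows that $|\varphi_0^e|\le CB/\sqrt h$. The remaining claims now follow from (1) for
$$\chi_u(S,o)=\sum_e\pm\Big(\varphi_0^e+\frac{\pi_{e,B}(S)}{\mu_{bb'}(S)}\varphi^e(S,o)\Big).\qquad\square$$

**Proof of Lemma 4.2.** Write $\partial_\beta(\Theta,\Xi)=[\Phi(\Theta+\beta\Xi)-\Phi(\Theta)]/\beta$. By convexity, this is nondecreasing in $\beta$. We prove by induction that every block $I$ of level $j$ satisfies
$$\sum_{t\in I}\langle\nabla\Phi(\Theta_t),\xi_t\rangle\ge\partial_{\beta_j}(\Theta_{\min I},\Xi_I)-H\sum_{t\in I}|\xi_t|^2-2JH\sum_{I'\subsetneq I}|\tilde\Xi_{I'}-\Xi_{I'}|^2 .$$
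For $j=0$ this follows from smoothness, since $\beta_0=2$. For $j=J$ it is the lemma, since $\beta_J=1$.

Let $I$ have level $j+1$ and halves $I_1,I_2$. Put $\beta=\beta_{j+1}$, $\beta'=\beta_j$ and $\alpha=\beta'/(\beta'-\beta)\le2J$. Also put
$$\Theta=\Theta_{\min I},\qquad\Theta^*=\Theta+\beta\Xi_{I_1},\qquad\Theta'=\Theta+\beta\tilde\Xi_{I_1}=\Theta_{\min I_2},\qquad\delta=\Theta'-\Theta^*.$$
We have the convex combination
$$\Theta^*+\beta\Xi_{I_2}=\frac\beta{\beta'}(\Theta'+\beta'\Xi_{I_2})+\frac1\alpha(\Theta'-\alpha\delta).$$
Convexity and smoothness therefore give
$$\Phi(\Theta^*+\beta\Xi_{I_2})-\Phi(\Theta')\le\beta\,\partial_{\beta'}(\Theta',\Xi_{I_2})-\langle\nabla\Phi(\Theta'),\delta\rangle+\frac{H\alpha}2|\delta|^2 .$$
Add $\Phi(\Theta')-\Phi(\Theta^*)\le\langle\nabla\Phi(\Theta'),\delta\rangle$ and divide by $\beta$. The linear terms cancel, which leaves
$$\partial_\beta(\Theta^*,\Xi_{I_2})\le\partial_{\beta'}(\Theta',\Xi_{I_2})+2JH|\tilde\Xi_{I_1}-\Xi_{I_1}|^2 .$$
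Finally,
$$\partial_\beta(\Theta,\Xi_I)=\partial_\beta(\Theta,\Xi_{I_1})+\partial_\beta(\Theta^*,\Xi_{I_2})\le\partial_{\beta'}(\Theta,\Xi_{I_1})+\partial_\beta(\Theta^*,\Xi_{I_2}).$$
The induction hypotheses for $I_1$ and $I_2$ complete the step. $\square$

**Proof of Lemma 4.3.** Divide coordinate $b$ by $\sigma_b$, so that $g_\sigma$ becomes the standard Gaussian density $g$. Put
$$a_{s,b}=\frac{\beta^{(s)}\hat y_{s,b}}{\sigma_b},\qquad\eta_{s,b}=\frac{4k^2\beta^{(s)}}{\sigma_b}\le\eta:=\frac{8k^2}\sigma .$$
Then $\sum_s(|a_s|^2+\eta^2)\le V$. For $\zeta\in\mathbb C^k$, the Laplace transform of the $s$-th rescaled measure is
$$m_s(\zeta)=\frac1k\sum_b\cosh(\eta_{s,b}\zeta_b)+\sum_ba_{s,b}\frac{\sinh(\eta_{s,b}\zeta_b)}{\eta_{s,b}} .$$

Let $\zeta=z+iZ$ with $z\in\mathbb R^k$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. For real $w$ we have $g(z-w)=g(z)\,\mathbb E_Ze^{\langle w,\zeta\rangle}$. Hence, for any centre $U\in\mathbb R^k$,
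$$f(U+z)=g(z)\,\mathbb E_Z\Big[e^{-\langle U,\zeta\rangle}\prod_sm_s(\zeta)\Big].\tag{2}$$

Put $\ell=(|a_s|+\eta)|\zeta|$. As a power series in $\tau$, the function $m_s(\tau\zeta)e^{-\tau\langle a_s,\zeta\rangle}$ has constant term $1$ and no linear term. The coefficients of each factor are bounded in modulus by those of $e^{\ell\tau}$. Using $e^x-x\le e^{x^2}$, we get
$$\big|m_s(\zeta)e^{-\langle a_s,\zeta\rangle}-1\big|\le e^{2\ell}-1-2\ell\le e^{8(|a_s|^2+\eta^2)|\zeta|^2}-1 .\tag{3}$$

*The case $V\le1/(100L)$.* Take $U=\sum_sa_s$ in (2). By (3),
$$\Big|\frac{f(U+z)}{g(z)}-1\Big|\le\mathbb E_Ze^{8V|\zeta|^2}-1=e^{8V|z|^2}(1-16V)^{-k/2}-1 .$$
For $|z|^2\le L$ the right side is at most $e^{0.24}-1<1$, so $f(U+z)>0$. For all $z$ we have $|f(U+z)|\le Ce^{-|z|^2/4}$. Thus $\int f_-\le Ce^{-L/8}$ in this case.

*A second-moment bound.* Let $\bar a_s=\mathbb Ea_s$. The function $\mathbb Em_s$ is the transform with $\bar a_s$ in place of $a_s$, so it satisfies (3). Also,
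$$|m_s-\mathbb Em_s|\le|a_s-\bar a_s|\,|\zeta|\,e^{\eta^2|\zeta|^2},\qquad\big|e^{-\langle\bar a_s,\zeta\rangle}\big|^2\le e^{1+|\bar a_s|^2|\zeta|^2}.$$
For fixed $\zeta$, splitting into squared mean and variance gives
$$\mathbb E\big|m_s(\zeta)e^{-\langle\bar a_s,\zeta\rangle}\big|^2\le e^{16(|\bar a_s|^2+\eta^2)|\zeta|^2}\big(1+3|\zeta|^2\,\mathbb E|a_s|^2\big)\le e^{19(\mathbb E|a_s|^2+\eta^2)|\zeta|^2}.$$
Now take $U=\sum_s\bar a_s$ in (2). By independence, Minkowski's inequality and $\mathbb EV\le1/100$,
$$\big(\mathbb E\|f\|_1^2\big)^{1/2}\le\int g(z)\,\mathbb E_Ze^{(|z|^2+|Z|^2)/4}\,dz=2^k .$$
Cauchy–Schwarz on the event $V>1/(100L)$ finishes the proof. $\square$

## B Proof of Theorem 5.1

If $2k\sigma>T$, the trivial regret bound $T$ suffices. Otherwise $\sigma\le\sigma_b\le2T$ throughout. For large $C_0$ we have $L\ge\max\{k,J\}$, there are at most $1+k(1+\log_2T)\le L$ epochs, and
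$$\Phi(0)\le\sum_b\sigma_b\,\mathbb E(Z_b-A)_+\le2kTe^{-L/2}\le1.$$

The function $\Phi$ is convex. Its gradient at $Y$ is the law of the maximizing index in its definition. The total variation bound between shifted Gaussians shows that this gradient is $(1/\sigma)$-Lipschitz.

Within an epoch, put $y_s=(r_b(x_s)-r_{b^\circ}(x_s))_b$. Let $y_{s,u}$ be the mean of $\hat y_{s,u}$ under that epoch's rates. By Lemma 4.1,
$$\|y_{s,u}\|_\infty\le2k,\qquad|y_{s,u}-y_s|\le CB/\sqrt{uT}.\tag{4}$$

**Step 1: Conditioning.** Give each round two independent random seeds, one for each value of its coin. The seed indexed by $c_s$ generates the probe decision, the probe assortment and the probed customer's records. Let $\mathcal G$ be generated by all coins and all seeds of index $0$.

The test in line 2 uses only these variables, so the epochs and their rates are $\mathcal G$-measurable. Given $\mathcal G$, the estimates from distinct rounds with $c_s=1$ are independent and have means $y_{s,u}$.

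**Step 2: The mean choice.** For the analysis only, draw independent $i_s$ uniform on $\{1,\dots,k\}$ and $U_s$ uniform on $[-4k,4k]$. For $\|y\|_\infty\le4k$, put
$$\xi_s(y)=4k^2\,\mathrm{sign}(y_{i_s}-U_s)\,\mathbf e_{i_s}.$$
Then $\beta\xi_s(y)$ has law $R_{\beta,y}$, and $\mathbb E|\xi_s(y)-\xi_s(y')|^2\le C|y-y'|$.

For rounds and blocks contained in the epoch, define
$$\xi_s=\xi_s(2c_sy_s),\qquad\tilde\Xi_I=\sum_{s\in I}\xi_s\big(2c_s\,y_{s,\max I+1-s}\big).$$
Beyond the end of the epoch put $\xi_s=0$, and for all other blocks put $\tilde\Xi_I=\Xi_I$. Define $\Theta_t$ as in Lemma 4.2, and let $w_t=\mathbb E[\nabla\Phi(\Theta_t)\mid\mathcal G]$. This vector depends only on the start of the epoch, its rates, and the coins before round $t$.

The function $f_t$ is affine in each of the conditionally independent estimates. Hence $\mathbb E[f_t\mid\mathcal G]$ is the conditional density of $\Theta_t+(\sigma_bZ_b)_b$. Its integral over the region where $b$ wins in line 4 is $w_{t,b}$. Since $\int f_t=1$, the normalized positive part of $f_t$ is within $2\int(f_t)_-$ of $f_t$ in $L^1$.

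We apply Lemma 4.3 given $\mathcal G$. As $p_b\sigma_b=\sigma$, each summand of $V$ is at most $CB^2/\sigma^2$. By Lemma 4.1, the estimates in each block contribute a harmonic sum to the mean of $V$. Since $T\le B^2$, we obtain $\mathbb E[V\mid\mathcal G]\le CB^2L^2/\sigma^2$.

A sum of independent variables in $[0,m]$ exceeds twice its mean plus $mL$ with probability at most $e^{-L}$. For large $C_1$, the lemma therefore gives $\mathbb E[\int(f_t)_-\mid\mathcal G]\le Ce^{-L/8}$. If $\tilde w_t$ denotes the law of $b_t$ given the past, then
$$\big\|\mathbb E[\tilde w_t\mid\mathcal G]-w_t\big\|_1\le1/T.\tag{5}$$

**Step 3: Revenue within an epoch.** For a block $I$ contained in the epoch, (4) gives
$$d_I:=2\sum_{s\in I}|y_{s,\max I+1-s}-y_s|\le CB\sqrt{|I|/T}.$$
By independence and $B^2\ge T$,
$$\mathbb E\big[|\tilde\Xi_I-\Xi_I|^2\mid\mathcal G\big]\le d_I^2+Cd_I\le CB^2|I|/T.$$
These bounds sum to at most $CB^2$ on each level.

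Given $\mathcal G$, the vector $\xi_t$ is independent of $\Theta_t$ and has mean $2c_ty_t$. Let $Y_t=\sum_{s\le t}2c_sy_s$, and let $Y$ be its value at the end of the epoch. Lemma 4.2 and Jensen's inequality give
$$\sum_t2c_t\langle w_t,y_t\rangle\ge\Phi(Y)-1-CJ^2B^2/\sigma\ge\Phi(Y)-C\sigma.\tag{6}$$

**Step 4: Accuracy of the test.** Condition on the past at the start of an epoch, and continue that epoch without stopping. Then $\hat Y_t-Y_{t-1}$ is a sum of independent vectors with means $y_{s,t-s}-y_s$.

Divide coordinate $b$ by $\sigma_b$. The total mean and each summand then have norm at most $CB/\sigma$, and the total variance is at most $CB^2L/\sigma^2$. By Bernstein's inequality and a union bound, with probability at least $1-2kLTe^{-L}$, every test in every epoch satisfies
$$\Big|\Big(\frac{\hat Y_{t,b}-Y_{t-1,b}}{\sigma_b}\Big)_b\Big|\le\frac{CBL}\sigma\le\frac1{10\sqrt L}.\tag{7}$$

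For any $Y'$, the value $G_b(Y')$ is the Gaussian average, centred at $Y'$, of the nonnegative function
$$\Theta\mapsto\max_a(\Theta_a-A\sigma_a)-(\Theta_b-A\sigma_b).$$
Under (7), the Gaussian densities centred at $\hat Y_t$ and $Y_{t-1}$ differ by a factor of at most $2$ within rescaled distance $\sqrt L$ of either centre. At rescaled distance $|z|>\sqrt L$ the integrand is at most $CT|z|$, so that region contributes at most $1$. Hence
$$G_b(Y_{t-1})\le2G_b(\hat Y_t)+1,\qquad G_b(\hat Y_t)\le2G_b(Y_{t-1})+1.\tag{8}$$

For each epoch, put $D_b=\Phi(Y)-Y_b=G_b(Y)-A\sigma_b$. On the event (7), we claim that
$$-A\sigma_b\le D_b\le C\Lambda\sigma_b,\qquad D_b\ge\Lambda\sigma_b/3\ \text{ if the epoch ends by halving }p_b.\tag{9}$$
The first inequality holds because $G_b\ge0$. If $\sigma_b>T$, the second follows from $D_b\le1+4T$. If $\sigma_b\le T$, then no test was triggered in the epoch's last round. The second inequality then follows from (8), since one more round changes $G_b$ by at most $4$. For an epoch of one round, use $G_b(0)\le1+A\sigma_b$ instead. The last claim follows from (8) at the test that ends the epoch.

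**Step 5: Summation.** Let $b^*$ be the best leader in hindsight. Put $\bar p=\sum_bp_b\le1/2$ and
$$\alpha=\sum_bp_b(\mathbf e_b+\mathbf e_{b^\circ})/2.$$
Then $\sum_b\alpha_b=\bar p$, and $\alpha_b\le kp_b$ by the choice of $b^\circ$. By Lemma 4.1, the conditional expected regret in round $t$ is at most
$$y_{t,b^*}-(1-\bar p)\langle\tilde w_t,y_t\rangle-\langle\alpha,y_t\rangle+B/T.$$

By (5), replacing $\tilde w_t$ by $w_t$ changes the total expectation by at most $1$. The first three terms are then determined before $c_t$ is tossed. Multiplying them by $2c_t$ preserves their expectation. Using (6), the expected regret is at most
$$B+1+CL\sigma+\mathbb E\sum_{\text{epochs}}\Big(-D_{b^*}+\sum_b\alpha_bD_b\Big).$$

The last sum is always at most $CTL^{3/2}$, so the failure of (7) contributes at most $C$. Assume now that (7) holds. Since $\alpha_b\sigma_b\le k\sigma$, (9) bounds the total of the terms $\alpha_bD_b$ by $CL\Lambda\sigma$.

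If $p_{b^*}$ is never halved, the terms $-D_{b^*}$ total at most $2kLA\sigma$. Otherwise, let $\sigma^*$ be the final scale of $b^*$. Its last halving occurred at scale $\sigma^*/2$. By (9), these terms then total at most $LA\sigma^*-\Lambda\sigma^*/6\le0$.

The regret is therefore at most $CL\Lambda\sigma\le CBL^4$. The bound in terms of $\rho$ follows from the monotonicity of sufficiency and $\rho\ge c\sqrt T$. $\square$

## C Proof of Theorem 5.2

We first bound the total variation distance in a sequential experiment.

**Lemma C.1** *Suppose that $dP'/dP=\prod_{s\le h}(1+X_s)$, where the $X_s\ge-1$ are bounded martingale differences under $P$. If $X_s=X_s'+X_s''$ with bounded adapted summands, then*
$$\mathrm{TV}(P,P')\le4\sum_s\mathbb E_P|X_s'|+2\Big(\sum_s\mathbb E_P(X_s'')^2\Big)^{1/2}.$$

**Proof of Lemma C.1.** Let $W_s$ be the partial products. Let $\tau$ be the first $s$ with $W_s>2$, or $h$ if there is none. Pointwise, $(1-W_h)_+\le|W_\tau-1|$. Thus
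$$\mathrm{TV}(P,P')\le\mathbb E_P\Big|\sum_{s\le\tau}W_{s-1}X_s\Big|,$$
and $0\le W_{s-1}\le2$ in this sum. Subtract from $X_s'$ and $X_s''$ their conditional means, which add to zero. Bound the first resulting sum by the triangle inequality and the second by martingale orthogonality. $\square$

**Proof of Theorem 5.2.** Fix $e$ and $h$ for which (1) is infeasible. Write $\pi=\pi_{e,B}$ and $\Delta=\Delta_e$.

**Step 1: Duality.** For records $o$ of age $h-1$ and $z\in\mathbb R^{\mathcal X}$, define
$$Q(S,o)=\pi(S)\sum_xP_{S,x}(o),\qquad w_z(S,o)=\frac{\sum_xz_xP_{S,x}(o)}{\sum_xP_{S,x}(o)}.\tag{10}$$
We work on the support of $Q$, and norms of functions refer to $Q$. Then $\sum_xz_xM_x[\varphi]=\int\varphi w_z\,dQ$ and $M_x[\varphi^2]\le\|\varphi\|_2^2$.

Let $\mathcal K=\{\varphi:\|\varphi\|_\infty\le B,\ \|\varphi\|_2\le B/\sqrt h\}$. The closed convex set
$$\mathbb R\mathbf 1+\{M[\varphi]:\varphi\in\mathcal K\}+\big[-B/\sqrt{hT},\,B/\sqrt{hT}\big]^{\mathcal X}$$
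does not contain $\Delta$. Separation gives $z\perp\mathbf 1$ with $\|z\|_1=1$ and
$$\epsilon:=\langle z,\Delta\rangle\ge\frac B{\sqrt{hT}}+\max_{\varphi\in\mathcal K}\int\varphi w_z\,dQ.$$

The support function of the intersection of two norm balls is the infimal convolution of their support functions. Hence $w_z=w'+w''$, where
$$\|w'\|_1\le\epsilon/B,\qquad\|w''\|_2\le\epsilon\sqrt h/B.\tag{11}$$
If $\epsilon>B/h$, scale $z,w',w''$ and $\epsilon$ down until $\epsilon=B/h$. In all cases, (11) holds, $\|z\|_1\le1$, and
$$B/\sqrt{hT}\le\epsilon\le B/h.$$

**Step 2: The customers.** Choose a vector $\lambda$ whose maximizers over $\mathcal P$ form exactly $e$. Since $e$ is bounded, all coordinates of $\lambda$ are positive. Normalize it to be a distribution. Let $\bar r$ be the midpoint of $e$.

There is $\delta_0>0$ such that $\langle\lambda,\bar r-r_S\rangle\ge2\delta_0$ for $S\notin\mathcal S_e$. Take $0<\theta\le\min\{\delta_0,\min_x\lambda_x\}$. Then $\lambda\pm\theta z$ are distributions, and under each of them these gaps are at least $\delta_0$. For $S\in\mathcal S_e$, write $r_S=\bar r+a_S\Delta$ with $|a_S|\le1/2$. For other $S$, put $a_S=0$.

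Divide the first $nh$ rounds into $n=\lfloor T/h\rfloor$ intervals of length $h$. Put $p=B^2/(2\epsilon^2hT)$. Then
$$p\le\frac12,\qquad np\ge\frac{B^2}{4\epsilon^2h^2}\ge\frac14 .$$
Let $\omega_1,\dots,\omega_n$ be independent, equal to each of $\pm1$ with probability $p/2$, and zero otherwise. Given these signs, draw types independently from $\lambda+\theta\omega_iz$ in interval $i$, and from $\lambda$ afterwards. All types are drawn before play begins.

Let $n_{\rm off}$ be the expected number of offers outside $\mathcal S_e$. Comparison with the endpoint of $e$ favoured by $\sum_i\omega_i$ shows that the average regret is at least
$$\frac{\theta\epsilon h}2\,\mathbb E\Big|\sum_i\omega_i\Big|-\theta\epsilon\sum_i\ \sum_{t\text{ in interval }i}\mathbb E[\omega_ia_{S_t}]+\delta_0n_{\rm off}.\tag{12}$$

The sum of the signs has second moment $np$ and fourth moment at most $np+3(np)^2\le7(np)^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{np/7}$. The first term of (12) is therefore at least $\theta B/11$.

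**Step 3: What the seller can detect.** Fix interval $i$. Reveal the seller's random seed and the complete records of all earlier customers. Within the interval, reveal each customer's record $o_s$ of age $h-1$ immediately after the offer. This information determines every offer in the interval.

Let $P_\omega$ be the law of this information given $\omega_i=\omega$. The likelihood ratio of $P_{\pm1}$ to $P_0$ has the form in Lemma C.1, with
$$X_s=\pm\theta\,w_z(S_s,o_s)\,\frac{\sum_xP_{S_s,x}(o_s)}{\sum_x\lambda_xP_{S_s,x}(o_s)}.$$
The last fraction is at most $1/\min_x\lambda_x$. We split $X_s$ according to $w_z=w'+w''$.

Let $n_i$ be the expected number of offers outside $\mathcal S_e$ in the interval under $P_0$. Put $H_i=1+n_iT/(Bh)\ge1$. For any function $\phi\ge0$,
$$\sum_s\mathbb E_{P_0}\phi(S_s,o_s)\le\|\phi\|_1\sum_s\mathbb E_{P_0}\frac1{\pi(S_s)}\le hH_i\|\phi\|_1 .$$
Apply this with $\phi=|w'|$ and $\phi=(w'')^2$. Lemma C.1 and (11) give
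$$\mathrm{TV}(P_0,P_{\pm1})\le C\theta\Big(\frac{hH_i\epsilon}B+\sqrt{hH_i}\,\frac{\epsilon\sqrt h}B\Big)\le\frac{C\theta\epsilon hH_i}B .$$
Consequently, $\mathbb E[\omega_ia_{S_t}]\le Cp\theta\epsilon hH_i/B$ for each $t$ in the interval.

Since $\mathbb P(\omega_i=0)\ge1/2$, we have $\sum_in_i\le2n_{\rm off}$. The term subtracted in (12) is thus at most
$$\frac{C\theta^2p\,\epsilon^2h^2}B\cdot\frac Th\Big(1+\frac{2n_{\rm off}}B\Big)\le C\theta^2(B+n_{\rm off}).$$
Here $C$ depends only on $\lambda$. Choose $\theta$ so small that $C\theta^2\le\min\{\delta_0,\theta/22\}$. Then (12) is at least $\theta B/22$, and some fixed sequence of types attains this average. The choices of $\lambda$, $\delta_0$ and $\theta$ depend only on the revenue table and on $e$, and there are finitely many edges. $\square$

## D Proofs of Theorem 6.1 and Corollary 6.2

In this appendix, constants may also depend on the trees and the vectors $q_\nu$.

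**Proof of Theorem 6.1.** Let $\bar\rho$ be the claimed expression. It lies in $[\sqrt T,T]$, because $\kappa_e(1)=\infty$. For fixed $e$ and $h$, abbreviate $F_\nu=F_\nu(h-1)$. For $B\le T$ and a node $\nu$ in the tree of $S$,
$$\mathrm{cost}(\nu)\le B\iff\pi_{e,B}(S)F_\nu\ge\tau_B:=\max\{1/B,\ h/B^2\}.\tag{13}$$

*Upper bound.* Take $B=\bar\rho$. If $\sqrt{hT}\le B$, use the zero estimator. Otherwise $\Delta_e=\varphi_0\mathbf 1+\sum_\nu a_\nu q_\nu$, where the sum is over nodes of cost at most $B$. There are finitely many sets of nodes, so we may take $|a_\nu|\le C$. Define
$$\varphi(S,o)=\sum_\nu a_\nu\frac{\mathbb I(\nu\text{ is reported in }o)}{\pi_{e,B}(S)F_\nu},$$
summing over those nodes that lie in the tree of $S$.

This estimator has no bias. By (13), $|\varphi|\le C/\tau_B\le CB$ and $M_x[\varphi^2]\le C/\tau_B\le CB^2/h$. After scaling $\varphi$ down outside $\mathcal S_e$, we see that $\min\{C\bar\rho,T\}$ is sufficient.

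*Lower bound.* Let $e$ and $h$ attain $\bar\rho$, and put $B'=\bar\rho/2$. There is a vector $z$, orthogonal to $\mathbf 1$ and to every $q_\nu$ of cost at most $B'$, with $\|z\|_1=1$ and $\langle z,\Delta_e\rangle\ge c_0$. The constant $c_0>0$ is uniform because only finitely many subspaces occur.

Consider a record whose last reported node is $\nu$, with report ages $\mathbf d$. Under type $x$, its probability is
$$m_\nu(\mathbf d)\Big(q_\nu(x)-\sum_{\nu'\text{ child of }\nu}q_{\nu'}(x)\,m_{\nu'}^+(\mathbf d)\Big).$$
Here $m_\nu(\mathbf d)$ is the conditional probability of those report ages. The number $m^+_{\nu'}(\mathbf d)$ is the conditional probability that $\nu'$, if taken, is then reported by age $h-1$. Neither depends on $x$.

We have $\sum_{\mathbf d}m_\nu=F_\nu$ and $\sum_{\mathbf d}m_\nu m^+_{\nu'}=F_{\nu'}$. Therefore
$$\sum_o\Big|\sum_xz_xP_{S,x}(o)\Big|\le2\sum_{\nu\text{ in the tree of }S}|\langle z,q_\nu\rangle|\,F_\nu .$$
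Only nodes of cost greater than $B'$ contribute to the right side.

Let $B=\epsilon B'$ with $0<\epsilon\le1$, and define $Q$ and $w_z$ by (10) at budget $B$. By (13) and $\pi_{e,B}\le\pi_{e,B'}$, we have $\|w_z\|_1\le C\tau_{B'}$. Since $|w_z|\le1$, we also have $\|w_z\|_2^2\le C\tau_{B'}$. If $(\varphi_0,\varphi)$ satisfies (1), then
$$c_0\le\frac B{\sqrt{hT}}+\int\varphi w_z\,dQ\le\epsilon+C\min\Big\{B\tau_{B'},\ B\sqrt{\tau_{B'}/h}\Big\}\le C\epsilon .$$
This is impossible for a small constant $\epsilon$. Hence $\rho\ge c\bar\rho$. $\square$

**Proof of Corollary 6.2.** The lag $h=1$ contributes $\sqrt T$. Fix $h\ge2$. Costs above $T$ can be ignored, since $\sqrt{hT}\le T$.

Purchase nodes of assortments in $\mathcal S_e$ cost $\kappa_F(h)$, and they span $\Delta_e$. By (13), no other node with reporting function $F$ is cheaper. Below this cost, only rejection nodes are available. They cost $\sqrt h$ for $S\in\mathcal S_e$, and $\max\{\sqrt T,(hT)^{1/3}\}$ otherwise.

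An edge that satisfies the span condition in (i) therefore contributes at most $\sqrt T$. An edge that satisfies only the span condition in (ii) contributes
$$\min\big\{\kappa_F(h),\ \max\{\sqrt T,(hT)^{1/3}\}\big\}.$$
Any other edge contributes $\min\{\kappa_F(h),\sqrt{hT}\}$. Taking maxima gives the three rates.

The browsed no-purchase node was not used to span $\Delta_e$, so hiding it changes nothing. If rejections are hidden too, only $\mathbf 1$ is available below cost $\kappa_F(h)$. Since $\Delta_e$ is not constant, the rate in (iii) applies. $\square$
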